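# Recoverability of Geodesic Regression with Gross Errors: A Sharp Threshold and a Polynomial-Time Algorithm on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a multivariate geodesic regression model can be recovered after some of its responses have been replaced arbitrarily. On every Hadamard manifold, the intercept is determined to within twice the noise level if the number of gross errors is less than half the Tukey depth of the origin in the design. On positive definite matrices this condition is also necessary for any error bound that is uniform in the signal strength. For Gaussian designs the threshold is therefore one quarter of the sample, against one half in Euclidean space. Our main result is a polynomial-time algorithm that attains this threshold on $n\times n$ positive definite matrices. It assumes a fixed corruption fraction below $1/4$, polynomially many centered Gaussian covariate vectors, a known noise bound $\sigma\le 1/4$, and a known bound $R$ on the size of the model, on which the running time depends polynomially. Its intercept error is $O(\sigma)$, independently of $n$ and $R$. Without noise it recovers the model and every gross error to $b$ bits in time polynomial in $b$. In contrast, when the signal is strong, the penalized estimator of Zhang, Shi, Sun and Cheng can be defeated by a single gross error.

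**Index Terms.** Manifold-valued data, geodesic regression, gross error, exact recovery, Tukey depth, semidefinite programming.

## 1 Introduction

Geodesic regression explains a response $y$ on a Riemannian manifold by a covariate $x\in\mathbb R^d$ through $y\approx\operatorname{Exp}_p(Vx)$. Here $p$ is the intercept and $Vx=\sum_jx^jv_j$ is a tangent vector at $p$ [2], [3]. The leading example is diffusion tensor imaging, where responses are positive definite matrices and some are ruined by acquisition or registration failures.

Zhang, Shi, Sun and Cheng [1] introduced a model for such gross errors, together with a penalized estimator and an algorithm, PALMR, whose bounded iterates converge to a critical point under suitable assumptions. They left open the question of recoverability: when can the errors be located and their sizes determined? Two obstacles stand in the way. The fitting problem is nonconvex even for clean data, and a small change of $(p,V)$ can move the predictions exponentially far.

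Our approach starts by eliminating the slopes. Nonnegative weights that average the covariates to zero make $p$ the weighted barycenter of the clean responses. Recovery thus depends on whether such weights survive the corruption. To make this algorithmic, we use the fact that on positive definite matrices $\operatorname{Log}_Py$ is concave in $P$ for the Loewner order. Each observation then gives a linear matrix inequality, and a moment relaxation handles the unknown set of corrupted inequalities.

We make three contributions.

1. We determine how many errors can be corrected stably (Theorem 1). Fewer than half the Tukey depth of the design can be corrected on every Hadamard manifold, and no more on positive definite matrices.
2. We reach this threshold in polynomial time on positive definite matrices, for centered Gaussian designs of polynomial size and noise at most $1/4$ (Theorem 3 and Corollary 1). The algorithm needs bounds on the noise and on the size of the model, but no initial guess. In the noiseless case it recovers all gross errors (Corollary 2).
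3. We show that the estimator of [1] has no comparable guarantee that is uniform in the signal strength, even at its global minimum (Proposition 1).

The results are theoretical. The exponents of the polynomials depend on the corruption fraction and are not practical.

### 1.1 Related work

Shin and Oh [4] study $L_1$, Huber and biweight geodesic regression, and list breakdown on noncompact manifolds as future work. Baran and Bergmann [5] give a Levenberg–Marquardt method for such losses. For one covariate, Hansen [6] proposes a surrogate loss on positive definite matrices, and Hanik and von Tycowicz [7] prove local uniqueness and convergence on Lie groups. Breakdown results are available for location estimators on manifolds [8]–[10], and heavy tails have been treated in local Fréchet regression [11]. Weighted barycenters underlie Fréchet regression [12]. We know of no earlier global recovery guarantee for multivariate geodesic regression with adversarial errors.

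In Euclidean space the optimal breakdown point is $1/2$ [13], and $\ell_1$ decoding corrects a constant fraction of errors [14], [15]. Moment relaxations with one selection variable per sample were developed for robust regression in [16]–[18], and we borrow that device. Those arguments use a residual that is linear in the parameters. Here only a one-sided inequality is available.

Order characterizations of the matrix barycenter are due to Yamazaki [19] and Lim and Pálfia [20]. We also use the representation of the logarithm by iterated geometric means [21], the semidefinite description of fidelity [22], and moment relaxations of matrix inequalities [23].

## 2 Background

### 2.1 Hadamard manifolds

On a Hadamard manifold $\mathcal M$, the map $\operatorname{Log}_p=\operatorname{Exp}_p^{-1}$ is globally defined and $1$-Lipschitz. The function $\frac12d^2(\cdot,y)$ has gradient $-\operatorname{Log}_{(\cdot)}y$ and is $1$-strongly convex. Hence

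$$\langle\operatorname{Log}_py,\operatorname{Log}_pq\rangle+\langle\operatorname{Log}_qy,\operatorname{Log}_qp\rangle\ge d^2(p,q).\tag{1}$$

Throughout, $n\ge2$ and $\mathcal S_{++}(n)$ carries the affine-invariant metric:

$$\operatorname{Log}_py=p^{1/2}\log(p^{-1/2}yp^{-1/2})p^{1/2},\qquad \|v\|_p=\|p^{-1/2}vp^{-1/2}\|_F .$$

Congruences are isometries, and the curvature lies in $[-1,0]$. By comparison, the Hessian of $\frac12d^2(\cdot,y)$ has norm at most $1+d(\cdot,y)$. Likewise,

$$d(\operatorname{Exp}_pv,\operatorname{Exp}_qw)\le e^{\max(\|v\|,\|w\|)}\big(d(p,q)+\|w-\Pi v\|\big),\tag{2}$$

where $\Pi$ is parallel transport from $p$ to $q$.

### 2.2 Regression with gross errors

**Definition 1.** A pair $(p,V)$ is a *$(k,\sigma)$-explanation* of data $(x_i,y_i)_{i=1}^N$ if

$$\|\operatorname{Log}_py_i-Vx_i\|_p\le\sigma$$

for all $i$ in a set $\mathcal I$ of at least $N-k$ indices.

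This includes the model of [1] with noise at most $\sigma$, because $d(y_i,\operatorname{Exp}_p(Vx_i))\le\sigma$ implies the displayed inequality. Neither $\mathcal I$ nor the noise is assumed to be random.

### 2.3 Positive polynomials and semidefinite programs

We use four standard facts. "SOS" means a sum of squares of real polynomials.

- **(F1) Semidefinite duality.** Let $L(\theta)$ be a symmetric matrix, affine in $\theta$ and positive definite at some point. Every affine function that is nonnegative on $\{L\succeq0\}$ equals $\langle\Lambda,L\rangle+c$ for some $\Lambda\succeq0$ and $c\ge0$.
- **(F2) Schmüdgen's theorem [24].** If $\{f_1\ge0,\dots,f_r\ge0\}$ is compact, every polynomial that is positive on it is a finite sum of terms, each an SOS times a product of some of the $f_j$.
- **(F3) Univariate positivity [25].** A polynomial of degree at most $2\ell$ that is nonnegative on $\mathbb R$ is SOS. If it is nonnegative on $[0,\infty)$, it equals $s_0+zs_1$, where $s_0,s_1$ are SOS of degrees at most $2\ell$ and $2\ell-2$.
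- **(F4) Ellipsoid method [26].** Given exact separation, a rational point of a compact convex set can be found in time polynomial in the dimension, the logarithm of an outer radius, and the logarithm of the reciprocal of a lower bound on its volume.

## 3 Our Approach

### 3.1 How many errors can be corrected

The Tukey depth [27] of the origin in the design is

$$D=\min_{a\ne0}\#\{i:\langle a,x_i\rangle\le0\}.$$

**Theorem 1.** *Fix a design $x_1,\dots,x_N$ and an integer $k\ge0$.*

*(a) Let $2k<D$. On every Hadamard manifold, two $(k,\sigma)$-explanations $(p,V)$ and $(q,W)$ of the same data satisfy $d(p,q)\le2\sigma$. If $\sigma=0$ and every $N-2k$ covariates span $\mathbb R^d$, the explanations coincide.*

*(b) Let $2k\ge D$. For all $\sigma>0$ and $\Delta>0$, there are responses in $\mathcal S_{++}(n)$ with two $(k,\sigma)$-explanations whose intercepts are at distance at least $\Delta$. This remains true if noise is measured by geodesic distance.*

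Suppose no covariate is zero. Choosing $a$ orthogonal to none of them, and comparing $a$ with $-a$, gives $D\le N/2$. So **no estimator has a bounded worst-case intercept error once a quarter of the responses can be corrupted**, however small the positive noise level is.

All proofs are given in the supplementary section.

### 3.2 Connection to the penalized estimator

The estimator of [1] minimizes, over $p$, $V$ and $g_i\in T_{y_i}\mathcal M$,

$$\sum_i\Big[\tfrac12d^2\big(\operatorname{Exp}_{y_i}g_i,\operatorname{Exp}_p(Vx_i)\big)+\rho\|g_i\|\Big]+\lambda\sum_j\|v_j\|_p.\tag{3}$$

**Proposition 1.** *Fix distinct covariates and $\Delta>\delta>0$. There are a model on $\mathcal S_{++}(n)$ and noiseless data with exactly one gross error, of size $\Delta$, for which the following holds for every $\rho>0$. For no $\lambda\ge0$ is the true $(p,V)$ part of a minimizer of (3). For $\lambda=0$, every minimizer assigns this error a size less than $\delta$.*

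The example uses large slopes. When $D\ge3$ and every $N-2$ covariates span $\mathbb R^d$, its error is nevertheless identifiable by Theorem 1(a). We therefore use a different estimator.

### 3.3 Solving most of a family of matrix inequalities

We first need a version of large depth that a relaxation can use.

**Definition 2.** A *certificate of level $\alpha$* consists of a polynomial $\Psi(z)=\sum_{j=0}^{2\ell}\psi_jz^j$ with $\ell\ge1$, a constant $\kappa$, and a finite set $\Gamma$ of polynomials in $(u,M_1,\dots,M_{2\ell})$. With the convention $M_0=1$, we require:

1. $\Psi\ge0$ on $\mathbb R$ and $\Psi\ge1$ on $[0,\infty)$.
2. If $u\ge0$ and all members of $\Gamma$ are nonnegative, then $M_{2\ell}\le\kappa u^\ell$. If also $u>0$, then $\sum_j\psi_jM_ju^{-j/2}\le\alpha$.

A design *admits* the certificate if, for some positive semidefinite quadratic form $u(a)$, every member of $\Gamma$ becomes SOS in $a$ upon substituting $u(a)$ and $M_j(a)=\frac1N\sum_i\langle a,x_i\rangle^j$.

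**Assumption 1.** A certificate of level $\alpha$ and a number $0<\varepsilon<(1-\alpha)/2$ are fixed, and the design admits the certificate.

From now on, constants and polynomial bounds depend only on the certificate and on $\varepsilon$.

**Proposition 2.** *Assumption 1 holds in the following cases.*

*(a) For each $0<\varepsilon<1/4$, it holds with probability at least $1-\zeta$ when the $x_i$ are independent $\mathcal N(0,\Sigma)$ vectors, $\Sigma\succ0$, and $N\ge C_\varepsilon d^{2\ell}/\zeta$. The certificate depends only on $\varepsilon$, and $\ell=O((1-4\varepsilon)^{-2})$.*

*(b) For fixed $\kappa\ge1$ and $0<\varepsilon<(\sqrt3-\frac32)/\kappa$, it holds whenever $\sum_ix_i=0$ and $\kappa M_2(a)^2-M_4(a)$ is SOS.*

Fix a rational $\omega$ with $\alpha+\varepsilon<\omega<1-\varepsilon$, and an integer $K$.

> **Algorithm 1.**
> *Input:* symmetric matrices $L_0(\theta),\dots,L_N(\theta)$, affine in $\theta$ with rational coefficients, and rationals $\tau\in(0,1)$ and $B\ge1$.
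>
> 1. Introduce variables $w_1,\dots,w_N$. Let $\mathbf L(\theta,w)$ be block diagonal with blocks
> $$1,\quad L_0(\theta),\quad \tfrac1N\textstyle\sum_iw_i-\omega,\quad w_i,\quad 1-w_i,\quad w_iL_i(\theta)+\tau I\qquad(1\le i\le N).$$
> 2. Let $\mathbf z$ list the monomials of degree at most $K$ in $(\theta,w)$. Find a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4K$, with absolute value at most $(B+1)^{4K}$ on each monomial, such that
> $$\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}\big[\mathbf L^{\otimes K}\otimes\mathbf z\mathbf z^\top\big]\succeq0 .$$
> 3. Return $\hat\theta=\tilde{\mathbb E}\,\theta$.

**Theorem 2.** *Under Assumption 1, there are constants $K$ and $C_0$ with the following property. Suppose that $|\mathcal I|\ge(1-\varepsilon)N$, that $\|\theta^*\|_\infty\le B$, and that $L_i(\theta^*)\succeq\tau I$ for $i\in\mathcal I\cup\{0\}$. Then Algorithm 1 returns, in polynomial time, a rational $\hat\theta$ with $L_0(\hat\theta)\succeq0$.*

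*Moreover, let $\nu>0$, and let $t(\theta)\in\mathbb R$ and $a(\theta)\in\mathbb R^d$ be any affine functions with $a(\theta^*)=0$ such that*

$$L_0(\theta)\succeq0\ \Longrightarrow\ t(\theta)\ge0,\tag{4}$$

$$L_0(\theta)\succeq0,\ L_i(\theta)\succeq0\ \Longrightarrow\ t(\theta)\le\nu+\langle a(\theta),x_i\rangle\qquad(i\in\mathcal I).\tag{5}$$

*Then $t(\hat\theta)\le C_0\nu$ and $\frac1N\sum_i\langle a(\hat\theta),x_i\rangle^2\le C_0^2\nu^2$.*

The algorithm is not given $t$ or $a$, so they may depend on the unknown model. No bound on the size of $a$ is required. This is what will make the intercept error independent of the signal strength.

### 3.4 Applying Algorithm 1 to geodesic regression

Suppose for the moment that $p=I$ and $y_i=\exp(Vx_i)$. The tangent plane at $I$ of the concave function $P\mapsto\operatorname{tr}\operatorname{Log}_Py_i$ gives

$$\operatorname{tr}\operatorname{Log}_Py_i\le n-\operatorname{tr}P+\operatorname{tr}(P\,Vx_i).$$

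The convex constraint $Ux_i\preceq\operatorname{Log}_Py_i$ therefore bounds $\operatorname{tr}P-n$ by a function that is affine in $(P,U)$ and *linear in $x_i$*. This is the form required in (5). We apply it to both $y_i$ and $y_i^{-1}$, allow for noise, and approximate the logarithm by a small power.

Given a rational $\sigma\in(0,1/4]$ and an integer $R\ge1$, put

$$\eta=\sigma^2/n,\qquad c=1-\eta,\qquad s=2^{-J},$$

where $J$ is the least integer with $s(R+1)^2\le\eta$. The variable $\theta$ consists of:

- symmetric $n\times n$ matrices $P,S$ and $Z_{il},Z'_{il}$, for $1\le i\le N$ and $1\le l\le J$;
- linear maps $U,W$ from $\mathbb R^d$ to symmetric matrices;
- square matrices $G_i$.

Set $Z_{i0}=y_i$, $Z'_{i0}=y_i^{-1}$, and

$$A_i=\frac P3+\frac{Z_{iJ}-P}{s}-Ux_i,\qquad A_i'=\frac S3+\frac{Z'_{iJ}-S}{s}-Wx_i,\qquad L_0=\begin{pmatrix}P&cI\\cI&S\end{pmatrix}.$$

Let $L_i$ be block diagonal with blocks

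$$\begin{pmatrix}P&Z_{il}\\Z_{il}&Z_{i,l-1}\end{pmatrix},\qquad \begin{pmatrix}S&Z'_{il}\\Z'_{il}&Z'_{i,l-1}\end{pmatrix}\qquad(1\le l\le J),\tag{6}$$

$$\begin{pmatrix}A_i&G_i\\G_i^\top&A'_i\end{pmatrix},\qquad \operatorname{tr}G_i-\frac n3+7\sigma^2.\tag{7}$$

> **Algorithm 2.**
>
> 1. Run Algorithm 1 on these matrices with $B=9^R$ and $\tau=s\eta\,27^{-R}/12$. Set $\hat p=\hat P/c$.
> 2. Compute rational vectors $z_i$ within $\sigma$ of the coordinates of $\operatorname{Log}_{\hat p}y_i$ in an orthonormal frame at $\hat p$.
> 3. Put $\sigma_1=C_2R\sigma$, where $C_2$ is a sufficiently large integer constant. Run Algorithm 1 in a matrix variable $T$, with $L_0=1$, $B=R$, $\tau=\min(\sigma_1,1/2)$, and
> $$L_i(T)=\begin{pmatrix}2\sigma_1I&z_i-Tx_i\\(z_i-Tx_i)^\top&2\sigma_1\end{pmatrix}.$$
> 4. Return $\hat p$ and the linear map $\hat V$ whose coordinate matrix is $\hat T$.

**Theorem 3 (main theorem).** *Let Assumption 1 hold and let $0<\sigma\le1/4$. Suppose that rational data with responses in $\mathcal S_{++}(n)$ have an $(\varepsilon N,\sigma)$-explanation $(p,V)$ with*

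$$d(I,p)\le R,\qquad \max_j\|v_j\|_p\le R,\qquad \max_i\|Vx_i\|_p\le R-1 .$$

*Then Algorithm 2 runs in time polynomial in $R$ and in the bit length of the data and of $\sigma$. Its output satisfies*

$$d(\hat p,p)\le C\sigma,\qquad \sup_{\|e\|_{\hat p}=1}\ \frac1N\sum_{i=1}^N\big\langle e,(\hat V-\Pi V)x_i\big\rangle_{\hat p}^2\le C^2R^2\sigma^2,\tag{8}$$

*where $\Pi$ is parallel transport from $p$ to $\hat p$. The constant $C$ depends only on $\varepsilon$ and the certificate. The conclusion also holds if the covariates outside $\mathcal I$ are replaced arbitrarily before the algorithm sees them.*

Real data are rounded first, and the rounding error is counted as noise. Theorem 1(b) and Proposition 2(a) now give the sharp threshold.

**Corollary 1.** *Consider centered nondegenerate Gaussian covariates and responses in $\mathcal S_{++}(n)$.*

*For each fixed $\varepsilon<1/4$ and $N\ge C_\varepsilon d^{O((1-4\varepsilon)^{-2})}$, the design has the following property with probability at least $0.99$. The polynomial-time guarantee (8) holds simultaneously for all $n$, all $\sigma\le1/4$, all $R$, all models of size $R$ in the sense of Theorem 3, and all corruptions of at most $\varepsilon N$ samples.*

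*If $N/4$ or more responses may be corrupted, then for no $\sigma>0$ does any estimator have an intercept error bound independent of $R$.*

The next corollary answers the recoverability question of [1]. Define the true and estimated corrections

$$g_i=\operatorname{Log}_{y_i}\operatorname{Exp}_p(Vx_i),\qquad \hat g_i=\operatorname{Log}_{y_i}\operatorname{Exp}_{\hat p}(\hat Vx_i).$$

**Corollary 2.** *In Theorem 3, suppose that the covariates are intact and $\sigma\le N^{-1/2}$. Then, whatever the sizes of the gross errors,*

$$\max_i\|\hat g_i-g_i\|_{y_i}\le\sqrt N\,e^{C'R}\sigma .$$

*In particular, for noiseless data the choice $\log_2(1/\sigma)=b+O(R+\log N)$ recovers every correction to within $2^{-b}$, in time polynomial in $b$, $R$ and the size of the data. Thresholding then locates all errors exactly, provided each nonzero error exceeds $3\cdot2^{-b}$.*

Theorem 3 also applies to models in totally geodesic submanifolds of $\mathcal S_{++}(n)$, such as hyperbolic spaces, since these are models in the ambient space.

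## 4 Conclusion and Future Work

On positive definite matrices, stable recovery of the intercept is possible exactly up to half the depth of the design. For Gaussian designs of polynomial size and noise at most $1/4$, a semidefinite program attains this limit.

Several questions remain. Our lower bound uses positive noise, so it does not exclude efficient noiseless recovery from a fraction between $1/4$ and $1/2$. We do not know whether the factor $R$ in the slope bound is necessary, or whether $O(d)$ samples suffice for an efficient algorithm. Finally, the algorithm relies on the Loewner order, and an analogue for arbitrary Hadamard manifolds is open.

## Supplementary Proofs

### A. Proofs of Theorem 1 and Proposition 1

**Theorem 1(a).** The two explanations both fit on a set $\mathcal J$ that omits at most $2k$ indices. If $0$ were outside the convex hull of $\{x_i:i\in\mathcal J\}$, strict separation would give $D\le2k$. Hence there are probability weights $\pi_i$ on $\mathcal J$ with $\sum\pi_ix_i=0$.

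Both $\sum\pi_i\operatorname{Log}_py_i$ and $\sum\pi_i\operatorname{Log}_qy_i$ then have norm at most $\sigma$. Averaging (1) gives $d^2(p,q)\le2\sigma\,d(p,q)$. If $\sigma=0$, then $p=q$ and $Vx_i=Wx_i$ on $\mathcal J$, which proves the last claim.

**Two nearby models.** We work in $\mathcal S_{++}(2)$. For larger $n$, append an identity block. Let $H=\operatorname{diag}(1,-1)$ and $Q_b=\left(\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\right)$ with $b>0$. For $a\in\mathbb R^d$ and $r\in\mathbb R$, define

$$f_0(x)=\exp(r\langle a,x\rangle H),\qquad f_1(x)=Q_bf_0(x)Q_b^\top .$$

Congruence is an isometry, so both are regression models and their slopes have the same norms. We have $e^{-hH/2}Q_be^{hH/2}=Q_{be^{-h}}$, and the singular values of $Q_b$ are $\exp(\pm\operatorname{arsinh}(b/2))$. Therefore

$$d(f_0(x),f_1(x))=2\sqrt2\,\operatorname{arsinh}\!\big(\tfrac b2e^{-r\langle a,x\rangle}\big).\tag{9}$$

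**Theorem 1(b).** Choose $a$ attaining $D$. Scale it so that $\langle a,x_i\rangle\ge1$ outside the $D$ exceptional indices, and put $b=\sigma e^r/\sqrt2$ with $r>0$. By (9), the two models are within $\sigma$ at every nonexceptional index. Their intercepts are at distance $2\sqrt2\operatorname{arsinh}(b/2)$, which tends to infinity with $r$.

Split the exceptional indices into two sets of size at most $k$. Use $f_1(x_i)$ as the response on one set and $f_0(x_i)$ everywhere else. Both models explain these data. ∎

**Proposition 1.** Put $e_i=d(y_i,\operatorname{Exp}_p(Vx_i))$. By the triangle inequality, the optimal $g_i$ in (3) points toward the prediction and has norm $(e_i-\rho)_+$. The $i$th term becomes the Huber loss $h_\rho(e_i)$, which is convex, strictly increasing on $[0,\infty)$, and zero at zero.

Choose $a$ and relabel so that $\langle a,x_1\rangle<\langle a,x_i\rangle$ for all $i\ne1$. For each $r$, choose $b$ so that (9) equals $\Delta$ at $x_1$. For large $r$, it is at most $\delta/N$ at all other covariates.

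Let $f_0$ be the true model, and replace only $y_1$, by $f_1(x_1)$. The loss of $f_1$ is at most

$$(N-1)h_\rho(\delta/N)<h_\rho(\delta)<h_\rho(\Delta),$$

and the last quantity is the loss of $f_0$. The two models have equal slope penalties, so $f_0$ is never optimal. If $\lambda=0$, every minimizer has $h_\rho(e_1)<h_\rho(\delta)$, and hence $\|g_1\|\le e_1<\delta$. ∎

### B. Proof of Proposition 2

**(a)** Let $\ell$ be even. The Gauss quadrature rule for $\mathcal N(0,1)$ with $\ell+1$ nodes is symmetric and exact to degree $2\ell+1$. Its weight at $0$ is $\ell!!/(\ell+1)!!=O(\ell^{-1/2})$.

Let $\Psi$ be the polynomial of degree at most $2\ell$ that equals $0$ at the negative nodes, equals $1$ at the other nodes, and has zero derivative at every nonzero node. This is the Markov–Stieltjes majorant, and $\Psi\ge\mathbf 1_{[0,\infty)}$ on $\mathbb R$ [25, §3.41]. Its Gaussian mean is $\frac12+O(\ell^{-1/2})$. So we can choose $\ell=O((1-4\varepsilon)^{-2})$ and $\alpha$ with $\mathbb E\Psi<\alpha<1-2\varepsilon$.

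Let $\mu_j$ be the standard Gaussian moments, and choose $\delta>0$ with $\delta\sum_j|\psi_j|\le\alpha-\mathbb E\Psi$. Take $\kappa=\mu_{2\ell}+\delta$ and

$$\Gamma=\{\delta^2u^j-(M_j-\mu_ju^{j/2})^2:\ 1\le j\le2\ell\}.$$

These are polynomials because the odd moments vanish, and they satisfy Definition 2.

After a linear change of variables, assume $\Sigma=I$ and take $u(a)=\|a\|^2$. Put $T_j=\frac1N\sum_ix_i^{\otimes j}-\mathbb Ex^{\otimes j}$. Then

$$M_j-\mu_ju^{j/2}=\langle T_j,a^{\otimes j}\rangle,\qquad \mathbb E\|T_j\|_F^2\le(d+4\ell)^{2\ell}/N .$$

For the stated $N$, Markov's inequality gives $\|T_j\|_F\le\delta/2$ for all $j\le2\ell$, with probability at least $1-\zeta$. By Lagrange's identity, $\|T_j\|_F^2\|a\|^{2j}-\langle T_j,a^{\otimes j}\rangle^2$ is SOS. Hence so is each member of $\Gamma$. The unused margin $\delta/2$ preserves this conclusion when the covariates are rounded to $O(\log(2+d\|\Sigma^{-1}\|))$ fractional bits.

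**(b)** We use the quartic behind the inequality of He, Luo, Nie and Zhang [28]. The polynomial $q(z)=z(z-1)^2(z+2)=z^4-3z^2+2z$ is nonnegative on $[0,\infty)$, and its minimum is $-(9+6\sqrt3)/4$. Take

$$\Psi(z)=1+\frac{4\,q\big(z/\sqrt{2\kappa/3}\big)}{9+6\sqrt3},\qquad \Gamma=\{-M_1^2,\ M_2-u,\ u-M_2,\ \kappa u^2-M_4\},$$

and $u(a)=M_2(a)$. Substitution gives the level $\alpha=1-(2\sqrt3-3)/\kappa$. ∎

### C. Proof of Theorem 2

The plan is to compress the problem into a bounded number of real variables and then apply (F2). This yields an algebraic identity whose degree does not depend on the instance.

**Step 1: a compact set in fixed dimension.** Let $\mathcal K$ be the set of real tuples $(u,t,M_1,\dots,M_{2\ell},m_0,\dots,m_{2\ell})$ at which $u$, $t$, $m_0-(\omega-\varepsilon)$ and all members of $\Gamma$ are nonnegative, and at which the following matrices are positive semidefinite:

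$$\mathsf H_1=(m_{j+l})_{j,l=0}^{\ell},\qquad \mathsf H_2=(M_{j+l}-m_{j+l})_{j,l=0}^{\ell},$$

$$\mathsf H_3=\big(m_{j+l+1}+(1-t)m_{j+l}+M_{j+l}\big)_{j,l=0}^{\ell-1}.$$

We express the matrix conditions through their principal minors. Then $\mathcal K$ is defined by a fixed finite list of polynomial inequalities. We claim that it is bounded.

Since $\mathsf H_1+\mathsf H_2\succeq0$, the sequence $M_0,M_2,\dots,M_{2\ell}$ is convex, and so is bounded by $\max(1,M_{2\ell})$. Positive semidefiniteness then bounds every $|M_j|$ and $|m_j|$ by the same number. For $u>0$, the same argument bounds $\bar M_j=M_ju^{-j/2}$ and $\bar m_j=m_ju^{-j/2}$ by $\max(1,\kappa)$.

Suppose that $u\to\infty$ along a sequence in $\mathcal K$. Pass to a subsequence on which all $\bar M_j$ and $\bar m_j$ converge. The limits define linear functionals $\mathsf M$ and $\mathsf m$ on polynomials of degree at most $2\ell$, through their values on $z^j$. Both $\mathsf m$ and $\mathsf M-\mathsf m$ are nonnegative on squares.

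Add the positive semidefinite matrix $t\,(m_{j+l})_{j,l<\ell}$ to $\mathsf H_3$, and multiply entry $(j,l)$ by $u^{-(j+l+1)/2}$. This preserves positive semidefiniteness. In the limit we get $\mathsf m(zf^2)\ge0$ whenever $\deg f<\ell$. Applying (F3) to $\Psi$ and to $\Psi-1$ gives

$$\alpha\ge\mathsf M(\Psi)\ge\mathsf m(\Psi)\ge\mathsf m(1)\ge\omega-\varepsilon>\alpha,$$

a contradiction.

Thus $u$ is bounded on $\mathcal K$, and so are all $M_j$ and $m_j$. The first entry of $\mathsf H_3$ gives $tm_0\le m_1+m_0+1$, so $t$ is bounded as well.

Choose $C_0$ so that $C_0-t$ and $C_0^2-M_2$ are positive on $\mathcal K$. Fix representations of these two polynomials as in (F2). They depend only on the certificate, $\varepsilon$ and $\omega$.

**Step 2: substitution.** Let $\mathcal C_K$ be the cone of sums of polynomials

$$f^2\prod_{l=1}^K\langle\Lambda_l,\mathbf L\rangle,\qquad \deg f\le K,\quad\Lambda_l\succeq0 .$$

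The functional in Algorithm 1 is nonnegative on $\mathcal C_K$. Because $\mathbf L$ has a block equal to $1$, these cones increase with $K$. Also $\mathcal C_K\mathcal C_{K'}\subseteq\mathcal C_{K+K'}$.

Rescale $t$ and $a$ so that $\nu=1$. Write $\phi_i=\langle a(\theta),x_i\rangle$, and substitute

$$u=u(a(\theta)),\qquad t=t(\theta),\qquad M_j=\frac1N\sum_{i=1}^N\phi_i^j,\qquad m_j=\frac1N\sum_{i\in\mathcal I}w_i\phi_i^j .$$

We check that every defining polynomial of $\mathcal K$ becomes a member of $\mathcal C_{K_1}$, for a constant $K_1$.

The polynomial $u$ and the members of $\Gamma$ become SOS of bounded degree, by Assumption 1. We have $t\in\mathcal C_1$ by (4) and (F1). Next,

$$m_0-(\omega-\varepsilon)=\Big(\frac1N\sum_iw_i-\omega\Big)+\frac1N\sum_{i\notin\mathcal I}(1-w_i)+\Big(\varepsilon-\frac{N-|\mathcal I|}N\Big)\in\mathcal C_1 .$$

For $i\in\mathcal I$, put $h_i=1-t+\phi_i$. By (5) and (F1),

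$$h_i=\langle\Lambda_{i0},L_0\rangle+\langle\Lambda_i,L_i\rangle+c_i,\qquad \Lambda_{i0},\Lambda_i\succeq0,\quad c_i\ge0 .$$

Evaluating at $\theta^*$ gives $\tau\operatorname{tr}\Lambda_i\le h_i(\theta^*)=1-t(\theta^*)\le1$. Consequently,

$$1+w_ih_i=w_i\langle\Lambda_{i0},L_0\rangle+\langle\Lambda_i,w_iL_i+\tau I\rangle+c_iw_i+(1-\tau\operatorname{tr}\Lambda_i)\in\mathcal C_2 .$$

Each of $\mathsf H_1,\mathsf H_2,\mathsf H_3$ has the form $\frac1N\sum_i\gamma_i\mathbf v_i\mathbf v_i^\top$, with $\mathbf v_i=(1,\phi_i,\phi_i^2,\dots)^\top$. The coefficients $\gamma_i$ are respectively

$$\mathbf 1_{i\in\mathcal I}\,w_i,\qquad 1-\mathbf 1_{i\in\mathcal I}\,w_i,\qquad 1+\mathbf 1_{i\in\mathcal I}\,w_ih_i,$$

and all of them lie in $\mathcal C_2$. By the Cauchy–Binet formula, each principal minor is a sum of terms, each a square of bounded degree times a product of at most $\ell+1$ coefficients. This completes the check.

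Substituting into the two fixed representations shows that $C_0-t$ and $C_0^2-M_2$ belong to $\mathcal C_K$ for a constant $K$. For affine $f$ we have $\tilde{\mathbb E}f=f(\hat\theta)$ and $\tilde{\mathbb E}f^2\ge f(\hat\theta)^2$. The two error bounds follow. Also $L_0(\hat\theta)=\tilde{\mathbb E}L_0\succeq0$.

**Step 3: running time.** Since $K$ is constant, the program has polynomial size. Gaussian elimination provides exact separation, and the feasible set has an explicit outer bound. It remains to bound its volume from below.

Let $\delta=2^{-\mathrm{poly}}$ be small. Take $\theta$ within $\delta$ of $\theta^*$, take $w_i\in[1-\delta,1]$ for $i\in\mathcal I$, and take $w_i\in[0,\delta]$ otherwise. Then $\mathbf L\succeq0$. For $i\notin\mathcal I$, this is because the term $\tau I$ absorbs $w_iL_i$. So evaluation at any point of this box is a feasible functional.

The box contains a grid $\{o+\delta'\beta:\beta\in\mathbb N^{\dim\theta+N},\ |\beta|\le4K\}$, where $o$ and $\delta'>0$ are rational of polynomial bit length. This grid is unisolvent for polynomials of degree at most $4K$. Its evaluation functionals are therefore the vertices of a full-dimensional simplex in $\{\tilde{\mathbb E}1=1\}$. The vertices are rational of polynomial bit length, so the simplex has volume at least $2^{-\mathrm{poly}}$. Now (F4) applies. ∎

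### D. Proofs of Theorem 3 and Corollary 2

**Step 1: normalization.** For the analysis, apply congruence by $p^{-1/2}$ to $P,U,V,Z_{il}$ and $y_i$, and by $p^{1/2}$ to $S,W$ and $Z'_{il}$. Replace $G_i$ by $p^{-1/2}G_ip^{1/2}$. Every block of $L_0$, (6) and (7) undergoes a congruence, and $\operatorname{tr}G_i$ is unchanged. Norms and positive definiteness margins change by a factor of at most $e^R$.

We may thus assume $p=I$. For $i\in\mathcal I$, write

$$y_i=e^{X_i},\qquad X_i=Vx_i+E_i,\qquad \|E_i\|_F\le\sigma,\qquad\|X_i\|_F\le R .$$

Note that $\eta\le1/32$ and $n\eta=\sigma^2$.

We use the following fact twice. If $E$ is symmetric and $\|E\|_F\le\sigma\le h$, then $F_h(E)=(h^2I-E^2)^{1/2}$ satisfies

$$\begin{pmatrix}hI+E&\pm F_h(E)\\\pm F_h(E)&hI-E\end{pmatrix}\succeq0,\qquad \operatorname{tr}F_h(E)\ge nh-\frac{\sigma^2}h.\tag{10}$$

Both statements follow by diagonalizing $E$.

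**Step 2: a strictly feasible point.** Put $\xi=s\eta/3$. Define $\theta^*$ by $P=S=I$, $U=V$, $W=-V$, and, for $i\in\mathcal I$,

$$Z_{il}=(1-\xi)e^{2^{-l}X_i},\qquad Z'_{il}=(1-\xi)e^{-2^{-l}X_i},\qquad G_i=F_{1/3-2\eta}(E_i).$$

Set all remaining variables to zero. Then $L_0\succeq\eta I$.

In an eigenbasis of $X_i$, the blocks (6) split into matrices

$$\begin{pmatrix}1&(1-\xi)\gamma\\(1-\xi)\gamma&\chi\gamma^2\end{pmatrix},\qquad \chi\in\{1,1-\xi\},\quad e^{-R}\le\gamma\le e^R.$$

Each has determinant at least $\xi(1-\xi)\gamma^2$ and trace at most $1+\gamma^2$. Its eigenvalues are therefore at least $\xi e^{-2R}/4$.

Since $I\pm sX_i\preceq e^{\pm sX_i}\preceq3I$, we have

$$A_i\succeq(\tfrac13-\eta)I+E_i,\qquad A_i'\succeq(\tfrac13-\eta)I-E_i .$$

As $\frac13-2\eta\ge\frac14$, (10) shows that the matrix in (7) is at least $\eta I$. It also gives $\operatorname{tr}G_i\ge n/3-6\sigma^2$, so the scalar in (7) is at least $\sigma^2$. After undoing the normalization, $\theta^*$ satisfies the hypotheses of Theorem 2 with the $B$ and $\tau$ of Algorithm 2.

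**Step 3: the error functional.** Define affine functions $t$ and $a$ by

$$4t=\operatorname{tr}(P+S)-2cn,\qquad \langle a,x\rangle=\operatorname{tr}\big[(P-S)Vx-Ux-Wx\big].$$

Then $a(\theta^*)=0$. If $L_0\succeq0$, then $P\succ0$ and $S\succeq c^2P^{-1}$. Apply $e^z+e^{-z}-2\ge z^2$ to the eigenvalues of $\log(P/c)$ to obtain

$$4t\ge c\,d^2(P/c,I).\tag{11}$$

In particular, (4) holds.

**Step 4: the one-sided inequality.** Fix $i\in\mathcal I$, assume $L_0\succeq0$ and $L_i\succeq0$, and drop the index $i$ from the matrices. Put

$$b_l=\operatorname{tr}\big(Z_l\,y^{\,s-2^{-l}}\big).$$

Multiply the first block of (6) on the right by the block column with entries $y^{s/2}$ and $-y^{s/2-2^{-l}}$, and on the left by its transpose. Taking the trace gives

$$2b_l\le\operatorname{tr}(Py^s)+b_{l-1}.$$

Since $b_0=\operatorname{tr}y^s$ and $b_J=\operatorname{tr}Z_J$, induction yields

$$\operatorname{tr}Z_J\le(1-s)\operatorname{tr}(Pe^{sX})+s\operatorname{tr}e^{sX}.$$

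For $|z|\le R$, the choice of $s$ gives

$$(1-s)e^{sz}\le e^{s(z-1)}\le1+s(z-1)+s\eta=1+s(z-c).$$

Hence

$$\frac{\operatorname{tr}(Z_J-P)}s\le\operatorname{tr}(PX)-c\operatorname{tr}P+\operatorname{tr}e^{sX}.$$

The same argument applies to $(Z'_J,S,-X)$. Moreover, $\operatorname{tr}(e^{sX}+e^{-sX})\le2n+2s^2R^2\le2n+\sigma^2$. Adding the two inequalities gives

$$\operatorname{tr}(A+A')\le-(\tfrac23-\eta)\operatorname{tr}(P+S)+2n+\sigma^2+\operatorname{tr}[(P-S)E]+\langle a,x_i\rangle.\tag{12}$$

To bound the noise term, pair $L_0$ with the matrix in (10), using $h=1/3$, $-E$ in place of $E$, and the negative off-diagonal sign. This gives

$$\operatorname{tr}[(P-S)E]\le\tfrac13\operatorname{tr}(P+S)-2c\big(\tfrac n3-3\sigma^2\big)\le\tfrac43t+6\sigma^2 .$$

Insert this and $\operatorname{tr}(P+S)=4t+2n-2\sigma^2$ into (12). Using $t\ge0$ and $4(\frac13-\eta)\ge1$, we find

$$\operatorname{tr}(A+A')\le-t+\tfrac{2n}3+11\sigma^2+\langle a,x_i\rangle .$$

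On the other hand, (7) implies $\operatorname{tr}(A+A')\ge2\operatorname{tr}G\ge\frac{2n}3-14\sigma^2$. The terms proportional to $n$ cancel, leaving

$$t\le25\sigma^2+\langle a,x_i\rangle .$$

This is (5) with $\nu=25\sigma^2$. Theorem 2 and (11) now give $d(\hat p,p)\le C_1\sigma$, with $C_1=11\sqrt{C_0}$.

**Step 5: the slopes.** Integrate the Hessian bound of Section 2.1 along the geodesic from $p$ to $\hat p$. For $i\in\mathcal I$, this gives

$$\|\operatorname{Log}_{\hat p}y_i-\Pi Vx_i\|_{\hat p}\le\sigma+(1+R+C_1\sigma)C_1\sigma .$$

Let $T^*$ be the coordinate matrix of $\Pi V$. Its entries are at most $R$ in absolute value. If $C_2$ is large enough, then $\|z_i-T^*x_i\|\le\sigma_1$ on $\mathcal I$, and hence $L_i(T^*)\succeq\sigma_1I$.

The condition $L_i(T)\succeq0$ says that $\|z_i-Tx_i\|\le2\sigma_1$. For $i\in\mathcal I$ and any unit vector $e$, it implies $\langle e,(T-T^*)x_i\rangle\ge-3\sigma_1$. Apply Theorem 2 with

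$$t=0,\qquad a(T)=(T-T^*)^\top e,\qquad \nu=3\sigma_1 .$$

The output does not depend on $e$, so the second bound in (8) follows.

We have $J=O(\log(nR/\sigma))$, and $\log B$ and $\log(1/\tau)$ are polynomially bounded. The matrix functions in Algorithm 2 can be evaluated to the required precision in polynomial time. This proves the running time claim.

Finally, Theorem 2 places no condition on $L_i$ for $i\notin\mathcal I$. It uses the design only in its analysis. We may therefore apply it with the original design even when the algorithm receives altered covariates outside $\mathcal I$. ∎

**Corollary 2.** Choosing $e$ along $(\hat V-\Pi V)x_i$ in (8) gives $\|(\hat V-\Pi V)x_i\|\le C\sqrt N R\sigma$. In particular, $\|\hat Vx_i\|\le(C+1)R$. By (2), the true and estimated predictions are within $\sqrt N e^{C'R}\sigma$ of each other. Since $\operatorname{Log}_{y_i}$ is $1$-Lipschitz, the same bound holds for $\|\hat g_i-g_i\|$. The remaining claims follow from the stated choice of $\sigma$. ∎
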